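\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\dirnorm}[1]{\norm{#1}_{\mathrm{Dir}(f)}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Id}{Id}

\title{SGD with the Square Loss Learns Juntas\\ from Reversible Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-junta is a function of $d$ bits that depends on only $k$ of them.
Juntas are hard for gradient methods when the examples are independent
and uniform. When the examples follow a random walk, Cornacchia,
Mikulincer and Mossel showed that a two-layer network can learn them,
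using a special loss that compares consecutive examples. They also showed
that ordinary losses fail with large batches. The case of an ordinary
loss with small batches was left open.

We prove that SGD with the square loss, weight decay and batch size one
learns every Boolean $k$-junta from a random walk in $\tilde O_k(d^4)$
steps.

For two-layer ReLU networks, with clipped weights and two steps per
example, this holds for reversible single-flip walks however slowly they
mix. If the trajectory is replayed, $O_k(d\log d)$ examples suffice. For
sinusoidal networks, one step per example and no clipping are enough to
learn juntas from the uniform walk, and parities of \emph{any} degree
from reversible walks.

With suitable rates, the output layer remembers the last example, and
this turns SGD on the hidden layer into a temporal difference update. By
an argument of Ollivier, reversibility makes this update the gradient of
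a Dirichlet norm. Here that norm involves only the relevant coordinates.
\end{abstract}

Juntas, and sparse parities in particular, are a standard test of feature
learning. With independent uniform examples, gradient methods of limited
precision need time $d^{\Omega(k)}$ \cite{AS20}. The guarantees known for
SGD on ordinary networks are of that order in the worst case
\cite{BEG22,ABM23}. Small-batch SGD can learn parities faster on networks
that are wired to emulate another algorithm \cite{AS20}, but this says
little about ordinary networks.

When consecutive examples differ in one bit, a dedicated algorithm has an
easy task: it records which flips change the label. See \cite{BMOS05} for
learning from the uniform walk, and \cite{KM15} for juntas under rapidly
mixing reversible chains. The question is whether gradient training can
use this information.

The closest work is by Cornacchia, Mikulincer and Mossel \cite{CMM26}.
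They learn $k$-juntas from $\tilde O_k(d)$ steps of the uniform walk,
with a two-layer ReLU network trained in two phases. Their first phase
uses a loss on \emph{pairs} of consecutive examples, which hands the
increments of the input and of the label to the learner. For convex
pointwise losses they prove a lower bound: noisy SGD with large batches
gains essentially nothing from the walk. That bound is void for small
batches. They report experiments in which the square loss succeeds with
batch size one, and leave this regime without a theorem.

Here we prove that the square loss suffices at batch size one. Each
update is computed from one example and the current weights.
\begin{itemize}
\item A two-layer ReLU network learns every Boolean $k$-junta in
$2^{O(k)}\tilde O(d^4)$ steps, with small error at \emph{every} input
(Theorem~\ref{thm:relu}). The walk can be any reversible chain that flips
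each bit with probability of order $1/d$. This includes Glauber dynamics
with exponential mixing time.
\item If one trajectory is replayed back and forth, the same network
needs only $2^{O(k)}d\log(d/\delta)$ examples to succeed with probability
$1-\delta$. For fixed $k$ and $\delta\le 1/d$ this order is optimal.
\item A sinusoidal network learns juntas from the uniform walk in
$\tilde O_k(d^4)$ steps, with one step per example and no projection. With
a single frequency it learns all $2^d$ parities in $\tilde O(d^4)$ steps
(Theorem~\ref{thm:sine}).
\end{itemize}
To our knowledge, these are the first guarantees for a pointwise loss on
an ordinary network in this model with an exponent of $d$ independent of
$k$.

The main idea comes from reinforcement learning. A temporal difference
(TD) step involves both ends of a transition, but differentiates only one
of them. Ollivier \cite{Oll18} observed that for a reversible chain the
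missing half has the same mean as the half that is present, so that TD
follows the gradient of a Dirichlet norm. Supervised SGD is one-sided in
the same way. The previous example can act through the output weights,
but only the current example is differentiated. We choose rates for which
the resulting update is a TD step (Theorem~\ref{thm:grad}).

Several ingredients are borrowed. Quickly decaying weights were used as a
memory in \cite{HP87}. Repeated steps on the same data are known to help
with independent examples \cite{DTA24,ADK24,LOSW24}, by effectively
transforming the labels, which does not make parities easier. Redrawing
the hidden biases between two phases is as in \cite{CMM26}, and bounding
the individual weights is as in \cite{ABM23}. Reversing every other epoch
was proposed for convex optimization in \cite{RLP22}.

As in these works, the training is stylized. It has two phases, and each
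layer has its own learning rate and weight decay. Unlike \cite{CMM26}, we
treat only labels in $\{\pm1\}$.

\section{Notation and Random Walk Background}
\label{sec:notation}

\paragraph{Juntas and walks.}
Let $f\colon\{\pm1\}^d\to\{\pm1\}$, and let $x^j$ be $x$ with bit $j$
flipped. Let $S$ be the set of $j$ such that $f(x)\ne f(x^j)$ for some
$x$. Then $f$ is a \emph{$k$-junta} if $|S|\le k$, and a \emph{parity} if
$f(x)=\prod_{j\in S}x_j$. For juntas we assume $2\le 2k\le d$. We call
$x_S$ the \emph{pattern} of $x$, and set
$J(x,x')=\one[f(x)\ne f(x')]$.

For $0<p\le1$, a \emph{$p$-walk} is a Markov chain $P$ on $\{\pm1\}^d$
with
\begin{equation}
p/d\le P(x,x^j)\le 1/d\qquad\text{for all }x,j,
\end{equation}
which otherwise stays in place. The \emph{uniform walk} of \cite{CMM26}
has $P(x,x^j)=p/d$. The walk is \emph{reversible} if its stationary law
$\mu$ satisfies $\mu(x)P(x,x')=\mu(x')P(x',x)$. Glauber dynamics for a
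Markov random field with local fields bounded by $H$ is a reversible
$p$-walk with $p=1/(1+e^{2H})$. Reversible walks are started from $\mu$.

Throughout, $\eps,\delta\in(0,1/2]$ are the accuracy and the failure
probability, and $|\cdot|$ is the Euclidean norm.

\paragraph{SGD with the square loss.}
A network has the form $N(x)=c+a\cdot\phi_\theta(x)$, where $\phi_\theta$
is the vector of hidden features. At step $t$ it receives $x_t$ and
$y_t=f(x_t)$. With $r_t=y_t-N_t(x_t)$, SGD with weight decay on the loss
$\frac12(y_t-N(x_t))^2$ is
\begin{equation}
\label{eq:sgd}
\begin{aligned}
c_{t+1}&=(1-\lambda_c)\,c_t+\eta_c\,r_t,\\
a_{t+1}&=(1-\lambda_a)\,a_t+\eta_a\,r_t\,\phi_{\theta_t}(x_t),\\
\theta_{t+1}&=(1-\lambda)\,\theta_t
 +\eta_\theta\,r_t\,\partial_\theta\phi_{\theta_t}(x_t)^\top a_t.
\end{aligned}
\end{equation}
The inputs run along a path $(X_s)$ in the cube. Each point of the path
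is used for $q$ consecutive steps, where $q=1$ or $q=2$.

We start from $c=0$ and $a=0$, and hold $\theta$ fixed for two warm-up
steps $t=-2,-1$. Step $t=0$ corresponds to the transition $X_0\to X_1$.
In the first phase, $c$, $a$ and $\theta$ are trained together with
constant rates. In the second phase only $a$ is trained, without decay.

\paragraph{The Dirichlet norm across the boundary of $f$.}
For a vector-valued function $\phi$, define the seminorm
\begin{equation}
\dirnorm{\phi}^2=\frac12\sum_{x,x'}\mu(x)P(x,x')\,J(x,x')\,
|\phi(x')-\phi(x)|^2 .
\end{equation}
This is the Dirichlet form of the walk, restricted to the transitions
that change the label.

\paragraph{Sums of antisymmetric functions.}
A reversible walk crosses an edge equally often in both directions, on
average. The fluctuations of this balance can be bounded without any
mixing assumption, by the forward--backward martingale decomposition of
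\cite{LZ88,NPSS06}. We use Freedman's inequality \cite{Fre75}: if a
martingale $M$ starts at $0$, has increments bounded by $K$, and has total
conditional variance at most $V$, then
\[
\Pr(|M_t|\ge v)\le2\exp\left(-\frac{v^2}{2V+2Kv/3}\right).
\]
For a function $F$ of transitions, write
$\bar F(x)=\sum_{x'}P(x,x')F(x,x')$.

\begin{lem}
\label{lem:current}
Consider a reversible $p$-walk and a coordinate $l$. Let
$F(x,x')=-F(x',x)$, with $|F|\le1$ and $F(x,x')=0$ unless $x'=x^l$. Let
$t\le nd$ and $1\le v\le n$. Then, with probability at least
$1-4e^{-v^2/4n}$, both $\sum_{s=1}^tF(X_{s-1},X_s)$ and
$\sum_{s=1}^t\bar F(X_{s-1})$ lie in $[-3v,3v]$.
\end{lem}

\begin{proof}
Set
\[
M=\sum_{s=1}^t\bigl(F(X_{s-1},X_s)-\bar F(X_{s-1})\bigr),\qquad
M'=\sum_{s=1}^t\bigl(F(X_s,X_{s-1})-\bar F(X_s)\bigr).
\]
The terms of $M$ are martingale increments, bounded by $2$ and of
conditional variance at most $1/d$. So $\Pr(|M|\ge v)\le2e^{-v^2/4n}$. By
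reversibility, $M'$ has the same law as $M$. Finally, antisymmetry gives
$2\sum F=M-M'+\bar F(X_0)-\bar F(X_t)$, and $\sum\bar F=\sum F-M$.
\end{proof}

\paragraph{Good blocks.}
Let $\xi>0$ be a small parameter and $C_0$ a large universal constant.
Set
\begin{equation}
\label{eq:params}
n=\left\lceil\frac{C_0d^2}{\xi^2}\log\frac d{\xi\delta}\right\rceil,\quad
L=nd,\quad h=\frac\xi d,\quad \eta=\frac hn,\quad
\rho=\frac18\left(\frac p8\right)^{3k}.
\end{equation}
Note that $\eta\le\xi/d^3$ and $\eta d\le h\xi/d$. Cut the path into
\emph{blocks} of $L$ transitions. A block is \emph{good} if the following
hold.
\begin{itemize}
\item[(G1)] Each coordinate is flipped between $pn/2$ and $2n$ times.
\item[(G2)] Each $j\in S$ has at least $\rho n$ flips that change the
label. For each $z\in\{\pm1\}^S$, at least $\rho L$ transitions have
pattern $z$ at both ends.
\item[(G3)] For all $j\ne l$ and $e\in\{0,1\}$, and on every initial
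segment of the block,
\[
\Bigl|\sum_s\one\bigl[X_s=X_{s-1}^l,\ J(X_{s-1},X_s)=e\bigr]\,
X_{s,j}X_{s,l}\Bigr|\le \xi n/d .
\]
\end{itemize}
Training will use at most $B=d\xi^{-2}\log(d/\xi)$ blocks, hence
\begin{equation}
\label{eq:steps}
O\left(d^4\,\xi^{-4}\log^2\frac d{\xi\delta}\right)
\end{equation}
steps.

\begin{lem}
\label{lem:good}
Let $f$ be a $k$-junta and $\xi\le\rho$. Each of the following holds with
probability at least $1-\delta/4$.
\begin{itemize}
\item[(a)] The first $B$ blocks of a reversible $p$-walk are good.
\item[(b)] Take $n_0d$ steps of any $p$-walk from any starting point, with
$n_0=\lceil4\rho^{-1}\log(4(3d+2^k)/\delta)\rceil$. Traverse them forward
and backward repeatedly, and round $n$ up to a multiple of $2n_0$. Then
all blocks of this path are good.
\end{itemize}
For an arbitrary Boolean $f$ and $\xi\le p$, statement (a) holds for (G1)
and (G3).
\end{lem}

\begin{proof}
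The number of flips of a coordinate in a block lies stochastically
between $\mathrm{Bin}(L,p/d)$ and $\mathrm{Bin}(L,1/d)$. So (G1) fails
with probability at most $2de^{-pn/8}$.

Let $U\subseteq S$. Consider the event that, during $d$ steps, each
coordinate of $U$ flips exactly once and no other coordinate of $S$
flips. Summing over the times of these flips shows that, from any state,
this event has probability at least
\[
(d/2)^{|U|}\,(p/d)^{|U|}\,(1-k/d)^d\ge(p/8)^k .
\]
So in $3d$ steps, with probability at least $8\rho$ given the past, the
walk reaches a prescribed pattern, keeps it for $d$ steps, and then flips
a prescribed $j\in S$. For each $j\in S$ there is a pattern at which this
flip changes the label. A block contains at least $n/4$ disjoint windows
of length $3d$. By the Chernoff bound, (G2) fails with probability at
most $(k+2^k)e^{-\rho n/4}$.

The summand in (G3) is antisymmetric: reversing a flip of $l$ changes the
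sign of bit $l$ at the endpoint, and preserves bit $j$. By
Lemma~\ref{lem:current} with $v=\xi n/(10d)$, (G3) fails with probability
at most $8d^2L\exp(-\xi^2n/(400d^2))$. A union bound over the blocks
proves (a) and the last statement, if $C_0$ is large.

The bounds for (G1) and (G2) used neither reversibility nor stationarity.
So with probability at least $1-\delta/4$, the recorded trajectory in (b)
satisfies them with $n_0$ in place of $n$. Both properties are preserved
by reversal and concatenation. The sums in (G3) vanish over each round
trip, so they never exceed $4n_0\le\xi n/d$ in absolute value.
\end{proof}

\section{SGD as Temporal Difference Learning}
\label{sec:td}

We claim that, for suitable rates, SGD moves the hidden layer by TD
steps, and that for a reversible walk these steps ascend
$\dirnorm{\phi_\theta}^2$.

In the first phase we always take
\begin{equation}
\label{eq:rates}
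\eta_c=\gamma,\quad\lambda_c=1-\gamma,\qquad
\eta_a=\alpha,\quad\lambda_a=1,\qquad
\eta_\theta=\tilde\eta/\alpha,
\end{equation}
with $0\le\gamma<1$ and $\alpha$ small. The output bias then stores the
last label, and the output weights store the last feature vector. Write
$J_t=J(x_{t-1},x_t)$ and
\begin{equation}
\label{eq:omega}
\omega_t=(y_t-\gamma y_{t-1})(y_{t-1}-\gamma y_{t-2})
=(1-\gamma-2J_t)(1-\gamma+2\gamma J_{t-1}).
\end{equation}
The second equality uses $y_{t-1}^2=1$ and $y_ty_{t-1}=1-2J_t$.

\begin{lem}
\label{lem:fast}
Assume \eqref{eq:rates}, with $|\phi_\theta|^2\le\Phi$ throughout and
$\alpha\Phi\le1/6$. Then $|r_t|\le3$, $|c_t|\le2$ and
$|a_t|\le3\alpha\sqrt\Phi$. For $t\ge0$, the gradient term in the update
of $\theta$ is
\begin{equation}
\label{eq:true}
\tilde\eta\,r_tr_{t-1}\,\partial_\theta\phi_{\theta_t}(x_t)^\top
\phi_{\theta_{t-1}}(x_{t-1}),
\qquad\text{and}\qquad|r_tr_{t-1}-\omega_t|\le30\alpha\Phi .
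\end{equation}
\end{lem}

\begin{proof}
Let $o_t=a_t\cdot\phi_{\theta_t}(x_t)$. By \eqref{eq:sgd},
$a_t=\alpha r_{t-1}\phi_{\theta_{t-1}}(x_{t-1})$ and
$c_t=\gamma(y_{t-1}-o_{t-1})$. Hence
\[
r_t=y_t-\gamma y_{t-1}-o_t+\gamma o_{t-1},\qquad
|o_t|\le\alpha\Phi\,|r_{t-1}| .
\]
By induction, $|r_t|\le3$ and
$|r_t-(y_t-\gamma y_{t-1})|\le6\alpha\Phi$. All the claims follow.
\end{proof}

So for small rates the step is $\tilde\eta$ times the \emph{ideal step}
$\omega_t\,\partial_\theta\phi_\theta(x_t)^\top\phi_\theta(x_{t-1})$. The
next theorem concerns ideal steps. The errors due to finite rates are
bounded in Sections~\ref{sec:relu} and~\ref{sec:sine}.

\begin{thm}
\label{thm:grad}
Let $\phi_\theta$ be any feature map that is differentiable in $\theta$,
and let $q=2$. The two ideal steps that follow a transition $x\to x'$ add
up to
\begin{equation}
\label{eq:td}
\Delta\theta(x,x')=
\begin{cases}
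(1-\gamma^2)\,\partial_\theta\phi_\theta(x')^\top
 \bigl(\phi_\theta(x')-\phi_\theta(x)\bigr)&\text{if }J(x,x')=1,\\[2pt]
(1-\gamma)^2\,\partial_\theta\phi_\theta(x')^\top
 \bigl(\phi_\theta(x')+\phi_\theta(x)\bigr)&\text{if }J(x,x')=0.
\end{cases}
\end{equation}
If the walk is reversible, then for $x\sim\mu$ and $x'\sim P(x,\cdot)$,
\begin{equation}
\label{eq:grad}
\E\,\Delta\theta=\frac{1-\gamma^2}2\,\partial_\theta\left(
\dirnorm{\phi_\theta}^2+\frac{1-\gamma}{2(1+\gamma)}\,
\E\bigl[(1-J)\,|\phi_\theta(x')+\phi_\theta(x)|^2\bigr]\right).
\end{equation}
\end{thm}

The first line of \eqref{eq:td} is a negative multiple of the TD step for
the transition $x'\to x$, with no reward and no discount. It dominates as
$\gamma\to1$. The passage to \eqref{eq:grad} is the symmetry argument of
\cite{Oll18}.

\begin{proof}
At the first step $(J_{t-1},J_t)=(0,J)$ and the previous input is $x$. At
the second step $(J_{t-1},J_t)=(J,0)$ and the previous input is $x'$. So
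\eqref{eq:omega} gives \eqref{eq:td}.

Write $\phi=\phi_\theta(x)$ and $\phi'=\phi_\theta(x')$. Then
\[
\tfrac12\,\partial_\theta|\phi'\pm\phi|^2
=(\partial_\theta\phi')^\top(\phi'\pm\phi)
+(\partial_\theta\phi)^\top(\phi\pm\phi').
\]
Exchanging $x$ and $x'$ exchanges the two terms on the right. It
preserves $J$ and, by reversibility, the law of $(x,x')$. So the two
terms have equal expectations after multiplication by $J$ or by $1-J$.
This gives \eqref{eq:grad}.
\end{proof}

For an affine feature $\phi(x)=w\cdot x+b$ we find
\[
\dirnorm{\phi}^2=2\sum_{j\in S}\Pr(x'=x^j,\ J=1)\,w_j^2 .
\]
Every relevant weight is pushed away from zero at a rate of order $1/d$,
whatever the Fourier expansion of $f$. The other weights do not appear,
and weight decay can remove them. Along a trajectory, the terms that
reversibility cancels on average are those bounded in (G3).

\section{The Dirichlet Norm and Juntas in ReLU Networks}
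\label{sec:relu}

Take the features $\phi_i(x)=\ReLU(w_i\cdot x+b_i)$ for $1\le i\le m$,
with $\theta=(w_i)$ and
\begin{equation}
\label{eq:width}
m=\lceil8k2^k\log(2^{k+1}/\delta)\rceil .
\end{equation}
The weights $w_{ij}$ start at independent uniform signs $\sigma_{ij}$, and
are clipped to $[-1,1]$ after each step. In the first phase $b_i=d+1$, so
that all units are active, as in the first phase of \cite{CMM26}. For the
second phase the $b_i$ are redrawn independently and uniformly from
$\{1-k,\dots,1\}$. We take $q=2$.

\begin{thm}
\label{thm:relu}
In each of the two cases below, there are rates and phase lengths,
depending only on $d,k,p,\eps,\delta$, with the following property. For
every $k$-junta $f$, after
\[
d^4\left(\frac{(2/p)^k\log(d/\delta)}{\eps}\right)^{O(1)}
\]
steps of SGD, we have $\max_x|N(x)-f(x)|\le\eps$ with probability at
least $1-\delta$.
\begin{itemize}
\item[(a)] The path is a trajectory of any reversible $p$-walk.
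\item[(b)] The path goes back and forth along
$(2/p)^{O(k)}\,d\log(d/\delta)$ steps of any $p$-walk, from any starting
point.
\end{itemize}
\end{thm}

In particular the sign of $N$ equals $f$ everywhere. For fixed $p$, the
number of steps is polynomial in $d$ up to $k=O(\log d)$.

The number of examples in (b) does not depend on $\eps$. For small
$\delta$, every learner needs $\Omega(d\log(1/\delta))$ examples. Indeed,
during $T$ steps of the uniform walk, $x_1$ stays equal to $1$ with
probability $\frac12(1-p/d)^T$, and then the targets $1$ and $x_1$ give
the same data.

We first deal with the second phase, which is a linear regression. The
following lemma will be used for both architectures.

\begin{lem}
\label{lem:head}
Let $R\ge1\ge\kappa>0$ and $0<\zeta\le1/3$. Suppose that the second phase
starts with $|c|\le2$, $|a|\le\zeta$ and features $\phi$. Let $\phi^*$
satisfy $|\phi-\phi^*|\le\zeta$ and $|\phi|,|\phi^*|\le R$ everywhere,
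and let $V$ be the span of its values. Assume that
\begin{itemize}
\item[(i)] $f-c=a^*\cdot\phi^*$ for some $a^*\in V$;
\item[(ii)] on each block, and for all $v\in V$, the average of
$(v\cdot\phi^*(x_t))^2$ is at least $\kappa|v|^2$.
\end{itemize}
Let $\tau=\kappa/(2R^2)$ and $\eta_a=\tau/(qLR^2)$. Then, after
$\lceil\tau^{-2}\log(1/\zeta)\rceil$ blocks,
\[
\max_x|N(x)-f(x)|=O\bigl(R^2\kappa^{-3/2}\zeta\log(1/\zeta)\bigr).
\]

Suppose that $\phi^*$ depends only on the pattern, and that the Gram
matrix of its $2^{|S|}$ values is at least $\kappa_0\Id$. Then (i) holds,
and (G2) implies (ii) with $\kappa=\rho\kappa_0$.
\end{lem}

\begin{proof}
Taking $v=a^*$ in (ii) gives $|a^*|\le3/\sqrt\kappa$. Let $\tilde a_t$ be
the SGD iterates for the features $\phi^*$, started from $0$. Each step
multiplies $\tilde a_t-a^*\in V$ by
$\Id-\eta_a\phi^*(x_t)\phi^*(x_t)^\top$, which has norm at most $1$. So
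$|\tilde a_t|\le2|a^*|$.

The product of these matrices over a block differs from
$\Id-\eta_a\sum_t\phi^*(x_t)\phi^*(x_t)^\top$ by at most
$e^\tau-1-\tau\le\tau^2$. By (ii), its norm on $V$ is at most
$1-2\tau^2+\tau^2$. Thus $|\tilde a-a^*|\le\zeta|a^*|$ at the end.

Next, with all features evaluated at $x_t$,
\begin{multline*}
a_{t+1}-\tilde a_{t+1}=(\Id-\eta_a\phi\phi^\top)(a_t-\tilde a_t)\\
+\eta_a\bigl[(y_t-c)(\phi-\phi^*)
-(\phi\phi^\top-\phi^*\phi^{*\top})\tilde a_t\bigr].
\end{multline*}
The bracket has norm at most $15R\zeta/\sqrt\kappa$, and the learning
rates add up to at most $4\kappa^{-1}\log(1/\zeta)$. So
$|a-a^*|=O(R\kappa^{-3/2}\zeta\log(1/\zeta))$ at the end. We conclude with
$|N-f|\le R|a-a^*|+\zeta|a^*|$.

For the last statement, the vectors $\phi^*(z)$ are linearly independent,
which gives (i). Also $\sum_z(v\cdot\phi^*(z))^2\ge\kappa_0|v|^2$ on $V$,
which with (G2) gives (ii).
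\end{proof}

The rest of the proof shows that the first phase keeps the relevant
weights near their initial signs and erases the others. After the biases
are redrawn, the hidden layer then contains the indicator of every
pattern, up to a small error.

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
All constants in $O(\cdot)$ are universal. Take $\xi=(\eps\rho/m)^{C}$
with $C$ a large universal constant. By Lemma~\ref{lem:good} we may
assume that all blocks are good. This is the only place where cases (a)
and (b) differ.

In the first phase $0<\phi_i\le3d$, so we can take $\Phi=9md^2$. Set
\[
1-\gamma=\frac\xi{d^3},\quad
\alpha=\frac{(1-\gamma)^2}{30\Phi},\quad
\tilde\eta=\frac{\eta}{2(1-\gamma^2)},\quad
\nu=\frac\rho4,\quad\lambda=\frac{h\nu}{2L}.
\]
Run this phase for $\lceil\log(d/\xi)/(h\nu)\rceil$ blocks, of $2L$ steps
each. Fix a unit and drop its index. By Lemma~\ref{lem:fast},
\[
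w_{t+1}=\clip\bigl((1-\lambda)w_t+g_t\bigr),\qquad
g_t=\tilde\eta\,r_tr_{t-1}\,(b+w_{t-1}\cdot x_{t-1})\,x_t .
\]

\emph{Clipping.} Let $v_{t+1}=\clip(v_t+\Delta_t)$ be any sequence in
$[-1,1]$. For $s\le t$,
\begin{equation}
\label{eq:clip}
v_t-v_s\ge\min_{s\le t_0\le t}\ (\Delta_{t_0}+\dots+\Delta_{t-1}),
\end{equation}
where an empty sum is $0$. Indeed, let $t_0$ be the last time in $[s,t]$
with $v_{t_0}\ge v_s$. All later values up to time $t$ are below $1$, so
none was clipped from above. The symmetric upper bound holds too.

\emph{Sums of gradient terms.} By \eqref{eq:omega} and \eqref{eq:true},
the factor $\tilde\eta r_tr_{t-1}$ takes the following values, up to an
error of at most $\eta\xi/d^3$. It is $-\eta/2$ and then $\eta/2$ at the
two steps that follow a label change, and $0$ at all other steps. Over a
block, these errors contribute at most
$2L\cdot3d\cdot\eta\xi/d^3=6h\xi/d$ to each coordinate of $\sum g_t$.
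Moreover $\norm{g_t}_\infty\le3\eta d$, so that
$\norm{w_t-w_{t-1}}_1\le4\eta d^2\le4\xi/d$.

Suppose that steps $t$ and $t+1$ follow a label change $x\to x'$. It
flips some $l\in S$. The main terms of $g_t$ and $g_{t+1}$ add up to the
TD step
\begin{equation}
\label{eq:pair}
\frac\eta2\,(w_t\cdot x'-w_{t-1}\cdot x)\,x'
=\eta\bigl(w_{t,l}\,x'_l+O(\xi/d)\bigr)\,x' .
\end{equation}
By (G1), a block contains at most $2kn$ label changes. Let $I$ be an
interval of steps within a block. An incomplete pair at either end of $I$
contributes $O(\eta d)=O(h\xi/d)$ to each coordinate. Therefore
$\sum_{t\in I}g_{t,j}=O(kh)$ for every $j$. The decay terms add up to at
most $h\nu$. So by \eqref{eq:clip}, each coordinate of $w$ varies by
$O(kh)=O(k\xi/d)$ within a block.

Now replace $w_{t,l}$ in \eqref{eq:pair} by its value $w^0_l$ at the
start of the block. The total cost is $O(k^2h\xi/d)$. In coordinate $j$,
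the terms with $l\ne j$ then add up to $O(kh\xi/d)$ by (G3). We obtain
\begin{equation}
\label{eq:interval}
\sum_{t\in I}g_{t,j}=\eta\,n_j(I)\,w^0_j+O(k^2h\xi/d),
\end{equation}
where $n_j(I)$ counts the label-changing flips of $j$ whose two steps lie
in $I$.

\emph{Relevant weights.} Let $j\in S$, and say $\sigma_j=1$; the other
case is symmetric. Put $\Delta_t=g_{t,j}-\lambda w_{t,j}$. Over a complete
block with $w_j^0\ge1/2$, (G2) and \eqref{eq:interval} give
\[
\sum_t\Delta_t\ge h\bigl(\rho/2-\nu-O(k^2\xi)\bigr)\ge0 .
\]
Over part of a block the sum is $O(kh)$. Any interval consists of
complete blocks and at most two partial ones. By \eqref{eq:clip} with
$s=0$ and induction on $t$, we get $w_{t,j}\ge1-O(kh)\ge1/2$ throughout
the phase.

\emph{Irrelevant weights.} Let $j\notin S$, so that $n_j(I)=0$, and let
$T$ be the end of the phase. Let $t_0\le T$ be the last time with
$w_{t_0,j}\le0$, or $t_0=0$ if there is none. No later value is clipped
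from below, so
\[
w_{T,j}\le(1-\lambda)^T+\sum_{t=t_0}^{T-1}(1-\lambda)^{T-1-t}g_{t,j}.
\]
The coefficients in this sum increase with $t$. By summation by parts and
\eqref{eq:interval}, each block contributes at most $O(k^2h\xi/d)$ times
its largest coefficient. These largest coefficients add up to
$O(1/(h\nu))$. Also $(1-\lambda)^T\le\xi/d$. Together with the symmetric
lower bound, this gives $|w_{T,j}|=O(k^2\xi/(\rho d))$.

\emph{Second phase.} With the redrawn biases, let
\[
\phi_i^*(x)=\ReLU\Bigl(\sum_{j\in S}\sigma_{ij}x_j+b_i\Bigr).
\]
The two previous steps give $|\phi-\phi^*|\le\zeta$, where $\zeta$ is a
constant multiple of $\sqrt m\,k^2\xi/\rho$. Lemma~\ref{lem:fast} gives
$|c|\le2$ and $|a|\le\zeta$.

If $(\sigma_{ij})_{j\in S}=z$ and $b_i=1-|S|$, then $\phi_i^*$ is the
indicator of the pattern $z$. By \eqref{eq:width}, with probability at
least $1-\delta/2$ there is such a unit for every $z$. The Gram matrix is
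then at least $\Id$. Lemma~\ref{lem:head} applies with $\kappa=\rho$ and
$R=(k+2)\sqrt m$. If $C$ is large enough, the error is at most $\eps$ and
the two phases use at most $B$ blocks. The number of steps is
\eqref{eq:steps}, and the number of examples in (b) is $n_0d+1$.
\end{proof}

\section{One Step per Example, and Parities of Any Degree}
\label{sec:sine}

Theorem~\ref{thm:relu} uses each example twice, clips the weights and
redraws the biases. None of this is needed with the Fourier features of
\cite{RR07}, once their frequencies are trained:
\[
\phi_\theta(x)=\frac1{\sqrt m}
\bigl(\cos(w_i\cdot x),\ \sin(w_i\cdot x)\bigr)_{1\le i\le m}.
\]
As before, the $w_{ij}$ start at independent uniform signs $\sigma_{ij}$.
We take $q=1$ and run \eqref{eq:sgd} unmodified. Only the rates change
between the two phases.

\begin{thm}
\label{thm:sine}
In each of the two cases below, there are rates and phase lengths, not
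depending on $f$, such that $\max_x|N(x)-f(x)|\le\eps$ with probability at
least $1-\delta$ after at most $C\,d^4\log^2(d/\delta)$ steps.
\begin{itemize}
\item[(a)] The target is any $k$-junta, the walk is uniform, $m$ is given
by \eqref{eq:width}, and $d\ge C$. Here $C$ depends only on $k,p,\eps$.
\item[(b)] The target is any parity, the walk is any reversible $p$-walk,
and $m=1$. Here $C$ depends only on $p,\eps$.
\end{itemize}
\end{thm}

These features have constant norm, so
$\partial_\theta\phi_\theta(x)^\top\phi_\theta(x)=0$. The second of the
two ideal steps in Theorem~\ref{thm:grad} therefore vanishes. In the
Dirichlet norm, $w_j^2$ is replaced by $\sin^2w_j$, which saturates
without clipping. One new term must be controlled: with $q=1$, a flip can
come immediately after a label change.

\begin{proof}
We begin with (a). Constants in $O(\cdot)$ now depend only on $k$ and
$p$. We take $\xi$ small enough in terms of $k,p,\eps$, and assume
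$d\ge4k/\xi$. Set
\[
1-\gamma=\frac\rho2,\quad\alpha=\frac\xi{d^2},\quad\tilde\eta=m\eta,\quad
\nu=\frac{\rho^2}8,\quad\lambda=\frac{h\nu}L .
\]
Fix a frequency and drop its index. By Lemma~\ref{lem:fast} with
$\Phi=1$,
\[
w_{t+1}=(1-\lambda)w_t-\eta\,r_tr_{t-1}
\sin(w_t\cdot x_t-w_{t-1}\cdot x_{t-1})\,x_t .
\]
We will check by induction that $\norm w_\infty\le1.6$ at the start of
every block. While $\norm{w_t}_\infty\le2$, each coordinate moves by
$O(\eta)$ per step. Since $\eta L=\xi$, the bound $2$ then holds
throughout the block. In particular
$\norm{w_t-w_{t-1}}_1=O(\eta d)=O(\xi/d^2)$. If $x_t=x_{t-1}^l$, it
follows that
\begin{equation}
\label{eq:sinestep}
w_{t+1,j}=(1-\lambda)w_{t,j}
-\eta\,\omega_t\,x_{t,j}x_{t,l}\sin(2w_{t,l})+O(\eta\xi/d^2).
\end{equation}
If $x_t=x_{t-1}$, the same holds without the middle term.

\emph{The coefficients.} For an initial segment $I$ of a block, let
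\[
A_{jl}(I)=-\frac1n\sum_{t\in I}\one[x_t=x_{t-1}^l]\,
\omega_t\,x_{t,j}x_{t,l},
\]
and let $\beta_j$ be the value of $A_{jj}$ on the whole block. We claim
that with probability at least $1-\delta/2$, all blocks are good and
satisfy
\begin{equation}
\label{eq:coeffs}
\begin{gathered}
|A_{jj}(I)|\le8,\qquad
\beta_j\le0\ \ (j\notin S),\qquad\beta_j\ge2\nu\ \ (j\in S),\\
A_{jl}(I)=O(\xi/d)+\one[j,l\in S]\,O(\xi)\qquad(j\ne l).
\end{gathered}
\end{equation}
The first two statements follow from (G1) and \eqref{eq:omega}. For the
others, let $F(x,x')=\one[x'=x^l]\,(1-\gamma-2J(x,x'))\,x'_jx'_l$ and
$F_t=F(x_{t-1},x_t)$. Then
\[
-nA_{jl}(I)=(1-\gamma)\sum_{t\in I}F_t+2\gamma\sum_{t\in I}J_{t-1}F_t .
\]
For $j\ne l$, the first sum is $O(\xi n/d)$ by (G3). In the second sum,
write
\[
J_{t-1}F_t=J_{t-1}\bigl(F_t-\bar F(x_{t-1})\bigr)
+\bigl(J_{t-1}-\bar J(x_{t-1})\bigr)\bar F(x_{t-1})
+(\bar J\bar F)(x_{t-1}).
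\]
The first term is a martingale increment. The second is a martingale
increment for the reversed path. Both are bounded by $4$ and have
conditional variance at most $4/d$. By Freedman's inequality, each sums to
at most $\xi n/(10d)$ in absolute value, except with probability
$2\exp(-\Omega(\xi^2n/d^2))$, with a universal constant in the exponent.

For the third term we have $\bar J\le k/d$ and $|\bar F|\le2/d$. Its sum
is thus at most $2kn/d\le\xi n/2$ in absolute value, which suffices when
$j,l\in S$. Suppose instead that $j\ne l$ and that some $i\in\{j,l\}$
lies outside $S$. For the uniform walk, $\bar J(x)$ and $J(x,x^l)$ depend
only on $x_S$, so $\bar J(x)F(x,x^l)$ changes sign when $x_i$ is flipped.
Hence
\[
G(x,x')=\one[x'=x^i]\,\bar J(x)F(x,x^l)
\]
is antisymmetric, with $|G|\le1$ and $\bar G=\bar J\bar F$.
Lemma~\ref{lem:current} with $v=\xi n/(10d)$ bounds the sum of the third
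term by $3\xi n/(10d)$.

A union bound as in Lemma~\ref{lem:good} makes all these estimates hold
together, for a large enough $C_0$. This proves the second line of
\eqref{eq:coeffs}. For $j=l\in S$, the same estimates with (G1) and (G2)
give
\[
\beta_j\ge(1-\gamma)\bigl(2\rho-2(1-\gamma)\bigr)-2\xi
=\rho^2/2-2\xi\ge2\nu .
\]

\emph{One block.} Let $w$ and $w^+$ be the values at the start and at the
end of a block. Let $D_j$ be the maximum of $|w_{t,j}-w_j|$ on the block,
and let $\Gamma=1+\norm w_1$. Sum \eqref{eq:sinestep} over an initial
segment $I$, and replace $w_t$ by $w$ on the right. By (G1), this costs at
most $16h\norm D_1+h\nu D_j$. So the displacement of coordinate $j$ over
$I$ is
\[
h\sum_lA_{jl}(I)\sin(2w_l)-\lambda|I|\,w_j+O(h\norm D_1+h\xi/d).
\]
Take the maximum over $I$ and sum over $j$. By \eqref{eq:coeffs},
$\norm D_1\le O(h\Gamma)+O(hd)\norm D_1$. As $hd=\xi$ is small, we get
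$\norm D_1=O(\xi\Gamma/d)$. Therefore
\begin{equation}
\label{eq:block}
w_j^+=\Psi_j(w_j)+O(h\xi\Gamma/d)+\one[j\in S]\,O(h\xi),
\end{equation}
where $\Psi_j(u)=u+h(\beta_j\sin2u-\nu u)$. Since $\Gamma=O(d)$, the total
error is always $O(h\xi)$.

\emph{Irrelevant weights.} For $0<|u|\le1$ we have
$0.9\le\sin(2u)/u\le2$. So for $j\notin S$,
\begin{equation}
\label{eq:contract}
|\Psi_j(u)|\le(1-h\nu)\,|u|\qquad(|u|\le1).
\end{equation}
For small $\xi$, \eqref{eq:block} then keeps $w_j$ in $[-1,1]$ at the
start of every block. Let $Z=\sum_{j\notin S}|w_j|$, so that
$\Gamma=Z+O(1)$. Summing \eqref{eq:block} over $j\notin S$ gives
$Z^+\le(1-h\nu/2)Z+O(h\xi)$. We stop the first phase after
$\lceil2\log(d/\xi)/(h\nu)\rceil$ blocks. At that time $Z=O(\xi)$.

\emph{Relevant weights.} Let $j\in S$. On $[\pi/4,1.6]$ we have
$0\le\Psi_j'\le1-h\nu$. Let $\bar u=\pi/2-\nu/16$. Since
$2\nu\le\beta_j\le8$, we have $\Psi_j(1)\ge1$ and
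$\Psi_j(\bar u)\le\bar u$. Define $u_j$ by starting from $1$ and applying
the map $\Psi_j$ of each block in turn. It stays in $[1,\bar u]$, and it
is the same for all $m$ frequencies. As $\Psi_j$ is odd,
\eqref{eq:block} gives
\[
|\sigma_jw_j^+-u_j^+|\le(1-h\nu)\,|\sigma_jw_j-u_j|+O(h\xi)
\]
as long as $\sigma_jw_j\in[\pi/4,1.6]$. So $|\sigma_jw_j-u_j|=O(\xi)$,
which in turn keeps $\sigma_jw_j$ in that interval. This completes the
induction on $\norm w_\infty$.

\emph{Second phase.} Let $\phi^*$ be the features with frequencies
$w^*_{ij}=\sigma_{ij}u_j$ for $j\in S$ and $w^*_{ij}=0$ otherwise. Then
$|\phi-\phi^*|=O(\xi)$. By \eqref{eq:width} and the Chernoff bound, with
probability at least $1-\delta/2$ each sign vector on $S$ occurs in at
least a fraction $2^{-|S|-1}$ of the frequencies. Each frequency
contributes a positive semidefinite term to the Gram matrix. So this
matrix is at least half of its average over uniform signs, that is, at
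least
\[
\frac12\bigotimes_{j\in S}
\begin{pmatrix}1&\cos2u_j\\ \cos2u_j&1\end{pmatrix}.
\]
Since $u_j\in[1,\bar u]$, its eigenvalues are bounded below in terms of
$k$ and $p$. Lemma~\ref{lem:head}, with $R=1$ and $\zeta$ a constant
multiple of $\xi$, gives an error $O(\xi\log(1/\xi))\le\eps$. For small
$\xi$ the two phases use at most $B$ blocks, and \eqref{eq:steps}
proves~(a).

\emph{Parities.} For (b), all constants depend only on $p$, and $\xi$ is
small in terms of $p$ and $\eps$. We need only (G1) and (G3). Take
$\gamma=\nu=\lambda=0$, so that $c$ stays at $0$, and keep the other
rates. Now $\omega_t=1-2J_t$, which is $-1$ at a flip in $S$ and $1$
otherwise. Let
\[
w_j^*=\tfrac\pi2\,\sigma_j\one[j\in S],\qquad v_t=w_t-w^* .
\]
At a flip of $l$ we have $\omega_t\sin(2w_{t,l})=\sin(2v_{t,l})$. So $v$
satisfies \eqref{eq:sinestep} with $\omega_t$ replaced by $1$, and it
starts in $[-1,1]^d$.

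For this recursion, (G3) gives $A_{jl}(I)=O(\xi/d)$ for all $j\ne l$, and
(G1) gives $|A_{jj}(I)|\le2$ and $\beta_j\le-p/2$ for all $j$. Thus
\eqref{eq:block} holds for $v$ without its last term, and
\eqref{eq:contract} holds for every $j$ with $0.45p$ in place of $\nu$.
The argument for irrelevant weights now applies to all coordinates. It
gives $\norm v_1=O(\xi)$ after $O(h^{-1}\log(d/\xi))$ blocks.

Flipping a bit of $S$ changes $w^*\cdot x$ by $\pm\pi$. So the features
at $w^*$ are $\phi^*(x)=f(x)\,\phi^*(1,\dots,1)$, and Lemma~\ref{lem:head}
applies with $R=\kappa=1$. We conclude as in~(a).
\end{proof}

\section{Discussion and Conclusion}

\paragraph{Small versus large batches.}
The signal in \eqref{eq:true} is a product of quantities from two
successive updates. With batch size one, these concern neighboring
points. With batches much longer than the mixing time, the correlation
between successive updates is mostly averaged out. This is consistent
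with the lower bound of \cite{CMM26}, which involves the ratio of $d/p$ to
the batch size.

\paragraph{Reversibility versus mixing.}
No spectral gap enters our bounds. The counts in (G1) and (G2) come from
local moves, and the cancellation in (G3) comes from reversibility. The
walk may stay in one metastable state during all of training.

A stationary start is not essential either. A reversible $p$-walk has
$\mu(x^j)\ge p\,\mu(x)$, hence $\mu(x)\ge(p/2)^d$ for every $x$. Replacing
$\delta$ by $\delta(p/2)^d$ therefore covers every starting point, at a
cost polynomial in $d$.

\paragraph{On the choice of rates.}
Our rates are far from usual practice. In the first phase the output
weights are overwritten at every step, and the hidden part of the network
has a very small output. The theorems show that the square loss can
exploit the walk. They do not show that the same mechanism is at work in
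the experiments of \cite{CMM26}, which use a deeper network and a single
learning rate.

We have not optimized the exponent $4$. We do not know whether a single
pass with a pointwise loss can reach the near-linear sample size that
replay achieves. Real-valued labels would also need another argument,
since \eqref{eq:omega} relies on $y^2=1$.

\paragraph{Conclusion.}
A loss on pairs of examples is not needed to learn Boolean juntas from a
random walk. With batch size one, the output layer can supply the previous
example, and SGD on the square loss then makes TD updates. For reversible
walks these follow the gradient of a Dirichlet norm that singles out the
relevant coordinates. The resulting training time is polynomial in $d$,
with an exponent independent of $k$.

\end{document}
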